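\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\Mee}{\widehat{\mathrm{Me}}}
\newcommand{\Fe}{\widehat F}
\newcommand{\lJ}{\widehat\lambda^J}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\Nb}{\overline N}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathrm P}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}

\begin{document}
\title{Median-based intensity estimation for spatial point processes with an arbitrary number of cells}
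\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimator of the intensity of a stationary point process in $\R^d$, $d\ge2$, given by the median of jittered counts in $k_n$ cells of volume $c_n$. Its Bahadur representation and asymptotic normality were known under hypotheses on the point probabilities and on the median of a cell count, and for $k_n$ growing slowly enough. We remove these conditions for strongly mixing processes with bounded product densities: both results hold, with an explicit variance, as soon as $k_n$ and $c_n$ tend to infinity. We then determine when the limit is centred at the true intensity. Under fast polynomial mixing the condition is $k_n=o(c_n)$, and an explicit bias appears when $k_n$ is of order $c_n$. For Cox processes with mixing rate $m^{-d(1+\eta)}$, the critical growth exponent of $k_n$ is exactly $\min(\eta,1)$.

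\medskip\noindent\textit{Keywords:} Bahadur representation; Cox processes; Jittering; Robust statistics; Strong mixing.
\end{abstract}

\section{Introduction}

The intensity $\lambda$ of a stationary point process $\bX$ in $\R^d$ is usually the first quantity estimated from a point pattern. The standard estimator divides the number of points in the observation window $W_n$ by the volume $|W_n|$. For weakly dependent processes it is asymptotically normal with variance $\sigma^2/|W_n|$, where $\sigma^2$ is the limiting variance of the counts per unit volume. A single region with spurious or missing points can however shift it substantially.

\citet{C17} proposed a robust alternative $\lJ$. The window is cut into $k_n$ cubes of volume $c_n$, an independent uniform variable is added to each count, and the median of these values is divided by $c_n$. The main result of that paper (Theorem~4.3; we use the numbering of the arXiv version) is a Bahadur representation and a central limit theorem for $\lJ$. It assumes an integrable covariance and a strong mixing rate $m^{-d(1+\eta)}$, and it has two further requirements. The first, Assumption~(ii), asks that the point probabilities of a cell count be of order $c_n^{-1/2}$ and asymptotically constant near $\lambda c_n$, and that the median of a jittered count be $\lambda c_n+\mathcal O(c_n^\ell)$ for some $0\le\ell<1/2$. The second is
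\begin{equation}\label{eq:old}
k_n=o\big(c_n^{\min(\eta'/2,\,1-2\ell)}\big)\qquad\text{for some }\eta'<\eta .
\end{equation}
The first has to be checked model by model. The second limits the number of cells, and therefore the number of corrupted cells that can be tolerated.

\citet{C17} examined Cox processes under a uniform integrability condition, and \citet{BC16} treated a class of determinantal processes. The median of a jittered count has since been located for particular distributions, notably the Poisson \citep{CR20} and the negative binomial \citep{O23}. For independent data, \citet{M19} related the asymptotic normality of the median of means to the Berry--Esseen rate, and the link between the median of a sum and its third cumulant is classical \citep{H80}. These results do not give the behaviour of $\lJ$ for a general mixing point process.

In this paper we keep the estimator and the mixing condition of \citet{C17}, with any $\eta>0$. We assume that $d\geq 2$, that $\sigma^2>0$ and that the product densities are bounded. We prove that Assumption~(ii) then always holds. We also prove that \eqref{eq:old} is not needed for the Bahadur representation, nor for asymptotic normality around the theoretical median, and that the asymptotic variance is always $\pi\sigma^2/2$. The number of cells matters only through a deterministic bias, which we evaluate. If $\eta\ge3d$, the central limit theorem around $\lambda$ holds for $k_n=o(c_n)$, and this condition is necessary unless an explicit constant vanishes. For Cox and determinantal processes the same is true for all $\eta>1$. For these processes and $\eta<1$, and for all processes when $\eta\le1/\sqrt2$, the exponent $\eta/2$ in \eqref{eq:old} is doubled to $\eta$, which is optimal.

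Sections~\ref{sec:back} and~\ref{sec:est} fix the notation. Section~\ref{sec:asymp} states the assumptions and the results, and Section~\ref{sec:ex} applies them to common models. Section~\ref{sec:conc} lists what remains open. Proofs and additional comments are in Appendices~\ref{sec:proofs} and~\ref{sec:comm}.

\section{Background on spatial point processes}\label{sec:back}

Let $\bX$ be a stationary, locally finite random subset of $\R^d$ with intensity $\lambda>0$. For a Borel set $D$, we write $N(D)$ for the number of points in $D$, $\Nb(D)=N(D)-\lambda|D|$, and $\mathcal F(D)$ for the $\sigma$-algebra generated by $\bX\cap D$. We also write $N(f)=\sum_{u\in\bX}f(u)$. The product density $\rho_l$ is the density of the $l$th factorial moment measure. The pair correlation function is $g(u-v)=\rho_2(u,v)/\lambda^2$.

The process is a Cox process if, given a stationary non-negative random field $\xi$, it is Poisson with intensity function $\xi$. In that case $\rho_l\le\E\xi(0)^l$ by H\"older's inequality. It is determinantal if $\rho_l(u_1,\dots,u_l)=\det[K(u_i,u_j)]$ for a Hermitian, locally trace class kernel $K$. In that case $\rho_l\le\lambda^l$, and $N(D)$ is distributed as a sum of independent Bernoulli variables for every compact $D$ \citep{HKPV06}.

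\section{Median-based estimator of $\lambda$}\label{sec:est}

Let $\mathcal K_n$ be any subset of $\Z^d$ with $k_n$ elements. Put $C_{n,k}=c_n^{1/d}(k+[-1/2,1/2]^d)$ and $W_n=\bigcup_{k\in\mathcal K_n}C_{n,k}$, so that $|W_n|=k_nc_n$. Let the $U_k$ be uniform on $[0,1]$, independent of each other and of $\bX$. The jittered sample is $\bZ=(Z_{n,k})_{k\in\mathcal K_n}$, where $Z_{n,k}=N(C_{n,k})+U_k$. Its terms have a common distribution function $F_Z$, with density
\[
f_Z(z)=\P(N(C_{n,0})=\lfloor z\rfloor)
\]
and median $\Me_Z=\inf\{z:F_Z(z)\ge1/2\}$. With $\Fe(\cdot\,;\bZ)$ the empirical distribution function, the estimator is
\[
\lJ=\Mee(\bZ)/c_n,\qquad \Mee(\bZ)=\inf\{z:\Fe(z;\bZ)\ge1/2\}.
\]
Setting $b_n=\Me_Z-\lambda c_n$, we split its error into a random and a deterministic part:
\begin{equation}\label{eq:split}
|W_n|^{1/2}(\lJ-\lambda)=\sqrt{k_n/c_n}\,\big(\Mee(\bZ)-\Me_Z\big)+\sqrt{k_n/c_n}\;b_n .
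\end{equation}

\section{Asymptotic results}\label{sec:asymp}

\subsection{General assumptions and discussion}

Let $\alpha_{j,k}(m)$ be the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\mathcal F(\Lambda_1)$ and $B\in\mathcal F(\Lambda_2)$, where $\Lambda_1,\Lambda_2$ are Borel sets at distance at least $m$ with $|\Lambda_1|\le j$ and $|\Lambda_2|\le k$. We assume the following.
\begin{itemize}
\item[(A1)] $d\ge2$, $k_n\to\infty$ and $c_n\to\infty$.
\item[(A2)] For each $l$, the product density $\rho_l$ exists and is bounded.
\item[(A3)] $\int|g(w)-1|\dd w<\infty$ and $\sigma^2=\lambda+\lambda^2\int(g(w)-1)\dd w>0$.
\item[(A4)] For some $\eta>0$, both $\sup_{p\ge1}\alpha_{p,p}(m)/p$ and $\alpha_{2,\infty}(m)$ are $\mathcal O(m^{-d(1+\eta)})$.
\end{itemize}
Assumption (A1) imposes no relation between $k_n$ and $c_n$. Assumptions (A3) and (A4) are (iii) and (iv) of \citet{C17}, where $\sigma^2>0$ is used implicitly. Assumption (A2) is not made there; the proof in that paper treats the counts in unit cubes as bounded variables. The bound in (A2) may depend on $l$ in any way. It holds for log-Gaussian Cox, Thomas, Mat\'ern cluster and determinantal processes.

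The next two propositions show in particular that Assumption~(ii) of \citet{C17} follows from (A1)--(A4).

\begin{proposition}\label{prop:llt}
Under (A1)--(A4), as $n\to\infty$,
\[
\sup_{m\in\Z}\Big|\sqrt{c_n}\,\P(N(C_{n,0})=m)-(2\pi\sigma^2)^{-1/2}e^{-(m-\lambda c_n)^2/(2\sigma^2c_n)}\Big|\to0 .
\]
\end{proposition}

No aperiodicity or conditional independence is required. The proof averages over small translations of the cell. When $d\ge2$, such a translation adds and removes thin slabs whose counts are nearly Poisson, and this smooths the distribution of the cell count.

When $\eta>1$, the limit $\gamma=\lim c_n^{-1}\E\Nb(C_{n,0})^3$ exists (Lemma~\ref{lem:low}), and we set
\[
b=\frac12-\frac{\gamma}{6\sigma^2}.
\]
We also define
\[
\theta^*=\begin{cases}\min(\eta,1)&\text{if $\bX$ is Cox or determinantal,}\\[2pt]
\min\big(\eta,\frac{1+2\eta}{2+2\eta}\big)&\text{otherwise.}\end{cases}
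\]
Note that $\theta^*=\eta$ for every process when $\eta\le1/\sqrt2$.

\begin{proposition}\label{prop:bias}
Under (A1)--(A4), the following statements hold.\\
(a) $b_n=\mathcal O(c_n^{(1-\theta)/2})$ for every $\theta<\theta^*$.\\
(b) If $\eta\ge3d$, or if $\eta>1$ and $\bX$ is Cox or determinantal, then $b_n\to b$.\\
(c) For each $\eta\in(0,1)$ there is a Cox process satisfying (A2)--(A4) for which $\limsup b_n/c_n^{(1-\eta)/2}<0$.
\end{proposition}

\subsection{Results}

We begin with the empirical process $G_n(z)=\sqrt{k_n}\,(\Fe(z;\bZ)-F_Z(z))$.

\begin{theorem}\label{thm:F}
Assume (A1)--(A4), and let $z_n$ and $z_n'$ both be $\lambda c_n+o(\sqrt{c_n})$. Then $G_n(z_n)\to\mathcal N(0,1/4)$ in distribution and $G_n(z_n)-G_n(z_n')\to0$ in probability.
\end{theorem}

The next two theorems are our main results. The first holds at any relative speed of $k_n$ and $c_n$.

\begin{theorem}\label{thm:bahadur}
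Under (A1)--(A4), the following statements hold.\\
(a) We have $\sqrt{c_n}f_Z(\Me_Z)\to(2\pi\sigma^2)^{-1/2}$ and
\[
\Mee(\bZ)-\Me_Z=\frac{1/2-\Fe(\Me_Z;\bZ)}{f_Z(\Me_Z)}+o_\P\Big(\sqrt{\frac{c_n}{k_n}}\Big).
\]
(b) $|W_n|^{1/2}(\lJ-\lambda-b_n/c_n)\to\mathcal N(0,\pi\sigma^2/2)$ in distribution. In particular,
\begin{equation}\label{eq:clt}
|W_n|^{1/2}(\lJ-\lambda)\to\mathcal N(0,\pi\sigma^2/2)
\end{equation}
holds if and only if $b_n\sqrt{k_n/c_n}\to0$.
\end{theorem}

The second describes the numbers of cells for which \eqref{eq:clt} is valid.

\begin{theorem}\label{thm:range}
Under (A1)--(A4), the following statements hold.\\
(a) If $k_n=\mathcal O(c_n^\theta)$ for some $\theta<\theta^*$, then \eqref{eq:clt} holds.\\
(b) Suppose that $\eta\ge3d$, or that $\eta>1$ and $\bX$ is Cox or determinantal. If $k_n/c_n\to\tau\in[0,\infty)$, then
\[
|W_n|^{1/2}(\lJ-\lambda)\to\mathcal N\big(b\sqrt\tau,\,\pi\sigma^2/2\big)
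\]
in distribution. If $k_n/c_n\to\infty$, then $c_n(\lJ-\lambda)\to b$ in probability. When $b\ne0$, \eqref{eq:clt} holds if and only if $k_n=o(c_n)$.\\
(c) For each $\eta\in(0,1)$ there is a Cox process satisfying (A2)--(A4) for which \eqref{eq:clt} fails unless $k_n=o(c_n^\eta)$.
\end{theorem}

Changing the pattern arbitrarily in $o(\sqrt{k_n})$ cells changes $\Fe$ by $o(k_n^{-1/2})$ uniformly. This does not affect the proofs, so the limit distributions above persist under such contamination. A larger admissible $k_n$ thus allows more corrupted cells.

\section{Examples}\label{sec:ex}

For a Poisson process, $\gamma=\sigma^2$ and $b=1/3$, in agreement with \citet{CR20}. For a determinantal process satisfying (A3) and (A4) with $\eta>1$, the Bernoulli representation gives $|\gamma|\le\sigma^2$, so $b\in[1/3,2/3]$. In both cases \eqref{eq:clt} is equivalent to $k_n=o(c_n)$.

A Mat\'ern cluster process has a finite range of dependence, so (A4) holds for all $\eta$. If the mean cluster size is $\mu$, then $\sigma^2=\lambda(1+\mu)$ and $\gamma=\lambda(1+3\mu+\mu^2)$. Hence
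\[
b=\frac{2-\mu^2}{6(1+\mu)},
\]
and the bias is negative when $\mu>\sqrt2$.

For $\mu=10$ we get $b=-49/33$. This shows that the bound $|b_n|\le4/3$, stated for all Cox processes in Proposition~3.2 of \citet{C17}, is not correct. Its proof identifies the median with the expectation of a conditional median. By Proposition~\ref{prop:bias}(c), $b_n$ need not even be bounded. Corollary~4.4 of that paper relies on this bound. Under (A1)--(A4), Theorem~\ref{thm:range} establishes the conclusion of the corollary, with $\min(\eta,1)$ in place of the exponent $\min(\eta/2,1)$.

\section{Conclusion}\label{sec:conc}

For mixing point processes with bounded product densities in dimension $d\ge2$, the fluctuations of $\lJ$ do not depend asymptotically on the number of cells. This number is limited only by the bias $b_n/c_n$. We have found the optimal growth exponent for Cox processes at every mixing rate, and for general processes when $\eta\le1/\sqrt2$ or $\eta\ge3d$. For general processes with $1/\sqrt2<\eta<3d$, Theorem~\ref{thm:bahadur} holds in full, but we do not know whether the exponent in Theorem~\ref{thm:range}(a) can be raised to $\min(\eta,1)$. It would also be useful to estimate $b$ robustly, since a consistent estimate would remove the bias when $k_n$ is of order $c_n$.

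\appendix
\section{Proofs}\label{sec:proofs}

Assumptions (A1)--(A4) are in force and $n$ is large. We write
\[
c=c_n,\quad L=c^{1/d},\quad C=C_{n,0},\quad S=\Nb(C),\quad V=\E S^2,\quad\Gamma=\E S^3,\quad\phi(t)=\E e^{itS}.
\]
The letter $\beta$ denotes any number in $(0,\eta)$. The generic constant $\kappa>0$ and the constants in $\lesssim$ and $\asymp$ may depend on the law of $\bX$ and on fixed exponents, but not on $n$, on the frequency $t$ or on the sets involved. For complex variables, $\Cov(Y,Y')=\E YY'-\E Y\E Y'$.

\subsection{Auxiliary results}

By (A2), $\|N(D)\|_q\lesssim1+|D|$ for every $q<\infty$. By (A3), $\Var N(f)\lesssim\int f^2$. For cubes $D\subset D'$ with $|D|\to\infty$, dominated convergence gives
\begin{equation}\label{eq:var}
\Cov(N(D),N(D'))=\lambda|D|+\lambda^2\int|D\cap(D'+w)|(g(w)-1)\dd w\sim\sigma^2|D|.
\end{equation}
Real variables whose $\sigma$-algebras have mixing coefficient $\alpha$ satisfy $|\Cov(Y,Y')|\le8\alpha^{1-2/q}\|Y\|_q\|Y'\|_q$ for $2<q\le\infty$ \citep[Section~1.2.2]{D94}. Let $Y$ be $\mathcal F(D)$-measurable and $Y'$ be $\mathcal F(D')$-measurable, with $D$ and $D'$ at distance at least $m$. For $v\ge1$ and some finite $q=q(\beta)$, we obtain
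\begin{align}
|\Cov(Y,Y')|&\lesssim(1+m)^{-d(1+\beta)}\|Y\|_q\|Y'\|_q&&\text{if }|D|\le2,\label{eq:c1}\\
|\Cov(Y,Y')|&\lesssim v\,m^{-d(1+\eta)}\|Y\|_\infty\|Y'\|_\infty&&\text{if }|D|,|D'|\lesssim v,\label{eq:c2}\\
|\Cov(\Nb(D)^j,Y')|&\lesssim v^jm^{-d(1+\beta)}\|Y'\|_\infty&&\text{if }|D|\le v,\ j=1,2.\label{eq:c3}
\end{align}
The last bound follows from the first by cutting $D$ into $\lceil v\rceil$ sets of volume at most one.

Our first lemma is of Fuk--Nagaev type. For sequences, such bounds were obtained by blocking and martingale approximation by \citet{DM16}.

\begin{lemma}\label{lem:dev}
(a) Let $1\le u\le T$. Let $D$ be a disjoint union of at most $T/u$ sets of volume at most $u$. Suppose that they form at most $2^d$ classes, two sets of the same class being at distance at least $m$. If $\nu\ge1$ and $x\ge\max(\nu\sqrt T,\nu^2u)$, then for every $q$
\[
\P(|\Nb(D)|>x)\lesssim T\big(\nu^{-q}+x^{-1}m^{-d(1+\beta)}\big).
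\]
(b) If $D$ is a cube of large volume $v$ and $X=\Nb(D)/\sqrt v$, then $\E[X^2\1(|X|>v^\eps)]\lesssim v^{-\beta/2}$ for every $\eps>0$.
\end{lemma}

\begin{proof}
(a) We may assume that $\nu$ is large. Let $X_1,X_2,\dots$ be the centred counts in one class. Write $\E_j$ for the expectation given $X_1,\dots,X_{j-1}$, and put $d_j=X_j-\E_jX_j$ and $\alpha=m^{-d(1+\beta)}$. By \eqref{eq:c3},
\[
\E|\E_jX_j|\lesssim u\alpha,\qquad \E|\E_jX_j^2-\E X_j^2|\lesssim u^2\alpha .
\]
Moreover $\sum\E X_j^2\lesssim T\le x^2/\nu^2$ and $\|d_j\|_q\lesssim u$. Put $x'=2^{-d-1}x$. By Markov's inequality, outside an event of probability $\lesssim T(\nu^{-q}+\alpha/x)$ we have
\[
\Big|\sum\E_jX_j\Big|\le x',\qquad\sum\E_jd_j^2\le x^2/\nu,\qquad\max|d_j|\le x/\nu .
\]
The inequality of \citet{F75} states that a supermartingale started at $0$, with increments at most $y$, reaches $x'$ while its conditional variances sum to at most $s$ with probability at most $\exp\{-x'^2/(2s+2x'y)\}$. Apply it to the increments $\min(\pm d_j,x/\nu)$ with $s=x^2/\nu$. The resulting bound is $e^{-\kappa\nu}$. Summing over the classes proves (a).

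(b) The left-hand side increases when $\eps$ decreases, so let $\eps$ be small and put $\nu=v^\eps$. For $\nu\sqrt v\le x\le\nu v$, apply (a) to congruent subcubes of volume $u\asymp x/\nu^2$. This gives $\P(|\Nb(D)|>x)\lesssim v\nu^{-q}+v\nu^{2+2\beta}x^{-2-\beta}$. For $x>\nu v$, use the moment bound $(v/x)^q$. Integrating, with $q$ large, bounds the expectation by $\kappa\nu^{2+\beta}v^{-\beta/2}$. The power of $\nu$ is absorbed by starting from a slightly larger $\beta$.
\end{proof}

We now study $\phi$ at low, intermediate and high frequencies. The first step uses the differential equation method of \citet{T80}.

\begin{lemma}\label{lem:low}
Let $0<t\le1$. If $\beta<1$, then $|\phi(t)-e^{-Vt^2/2}|\lesssim ct^{2+\beta}$. If $1<\beta<\min(\eta,2)$, then $|\phi(t)-e^{-Vt^2/2-i\Gamma t^3/6}|\lesssim ct^{2+\beta}$, and $\Gamma/c$ converges.
\end{lemma}

\begin{proof}
Cut $C$ into congruent cubes with volume in $[2^{-d-1},1/2]$. Fix one of them, with centred count $X$. List all the cubes by increasing distance $r_j$ from their centre to its centre, so that $1+r_j\gtrsim j^{1/d}$. Let $X_j$ be their centred counts, and put
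\[
\zeta_j=e^{itX_j}-1,\qquad\Pi_j=\prod_{l>j}(1+\zeta_l)=1+\sum_{l>j}\zeta_l\Pi_l .
\]
For $p\le3$, define $\langle Y_1,\dots,Y_p\rangle=\E Q_p$, where $Q_0=X$ and $Q_i=(Q_{i-1}-\E Q_{i-1})Y_i$. Let $j_1<\dots<j_p$. Suppose that $Y_i$ depends only on cube $j_i$ for $i<p$, and $Y_p$ only on the cubes $l\ge j_p$. Then
\begin{equation}\label{eq:br}
|\langle Y_1,\dots,Y_p\rangle|\lesssim j_p^{-1-\beta}\prod_i\|Y_i\|_{4q}.
\end{equation}
Indeed, the bracket is an alternating sum, over the ways of cutting the list $X,Y_1,\dots,Y_p$ into consecutive groups, of products of the expectations of the groups. The sequence $0,r_{j_1},\dots,r_{j_p}$ has a gap of at least $r_{j_p}/3$. Pairing the terms with and without a cut at this gap produces covariances, to which \eqref{eq:c1} applies.

From the definitions, $\E(Xe^{itS})=\sum_j\langle\zeta_j\Pi_j\rangle$ and
\begin{equation}\label{eq:rec}
\langle\dots,\zeta_j\Pi_j\rangle=\langle\dots,\zeta_j\rangle\E\Pi_j+\sum_{l>j}\langle\dots,\zeta_j,\zeta_l\Pi_l\rangle .
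\end{equation}
By \eqref{eq:br}, $\E(Xe^{itS})=\mathcal O(t)$. The same argument, centred at cube $l$, gives $\E(X_l\Pi_l)=\mathcal O(t)$. Hence $\E(\zeta_l\Pi_l)=\mathcal O(t^2)$ and $|\E\Pi_j-\phi(t)|\lesssim jt^2$. Put $J=1/t$.

Let $\beta<1$. Applying \eqref{eq:rec} for $j\le J$ shows that $\E(Xe^{itS})$ equals $\sum_{j\le J}\langle\zeta_j\rangle\E\Pi_j$, up to an error
\[
\lesssim t\sum_{j>J}j^{-1-\beta}+t^2\sum_{j\le J}j^{-\beta}\lesssim t^{1+\beta}.
\]
Replace $\E\Pi_j$ by $\phi(t)$, replace $\zeta_j$ by $itX_j$, and restore the terms $j>J$. By \eqref{eq:br}, each operation costs $\mathcal O(t^{1+\beta})$. Thus
\begin{equation}\label{eq:site}
\E(Xe^{itS})=it\phi(t)\E(XS)+\mathcal O(t^{1+\beta}).
\end{equation}

Let $1<\beta<2$. Applying \eqref{eq:rec} a second time, for $j<l\le J$, leaves $\sum_{j\le J}\langle\zeta_j\rangle\E\Pi_j+\sum_{j<l\le J}\langle\zeta_j,\zeta_l\rangle\E\Pi_l$, up to an error
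\[
\lesssim t\sum_{j>J}j^{-1-\beta}+t^2\sum_{l>J}l^{-\beta}+t^3\sum_{l\le J}l^{1-\beta}\lesssim t^{1+\beta}.
\]
We perform the same three operations, now keeping the terms of order $t^2$. Since $\langle X_j,X_l\rangle=\E(XX_jX_l)$, we get
\[
\E(Xe^{itS})=\phi(t)\{it\E(XS)-t^2\E(XS^2)/2\}+\mathcal O(t^{1+\beta}).
\]

Summing over the choice of $X$ yields $\phi'(t)=-(Vt+i\Gamma t^2/2)\phi(t)+\mathcal O(ct^{1+\beta})$, the term in $\Gamma$ being absent when $\beta<1$. Variation of constants gives both bounds.

Finally, expand $\Gamma$ over triples of unit lattice cubes intersected with $C$. By \eqref{eq:c1}, a triple of diameter $m$ contributes $\mathcal O((1+m)^{-d(1+\beta)})$. For $\beta>1$ this is summable over $\Z^{2d}$. So $\Gamma/c$ converges, by stationarity and dominated convergence.
\end{proof}

In particular, $S/\sqrt c\to\mathcal N(0,\sigma^2)$ in distribution, and therefore $\Me_Z=\lambda c+o(\sqrt c)$.

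\begin{lemma}\label{lem:mid}
Let $\eps>0$. For $c^{-1/2+\eps}\le t\le c^{-\eps}$, we have $|\phi(t)|\lesssim c^{-1/2}t^{\beta-1}+t^{1+2\beta}$.
\end{lemma}

\begin{proof}
We construct variables that are close to $1$ and nearly orthogonal to $e^{itS}$.

\emph{Step 1: construction.} Put $v=t^{-2}$. Let $D$ be a cube of volume $v$ and $D^+$ the concentric cube with three times its side. Put $X=t\Nb(D)$ and $Y=Xe^{-it\Nb(D^+)}$. Apply \eqref{eq:site} to $D^+$ and sum over the small cubes in $D$. Together with \eqref{eq:var} and Lemma~\ref{lem:low}, this gives $|\E Y|\to\sigma^2e^{-3^d\sigma^2/2}>0$.

Fix an integer $K\ge\max(2,2\eta/\eps)$. Choose $K$ subcubes of $C$ whose sides and mutual distances are of order $L$. In each, place $B\asymp ct^2$ translates $D_j^+$ of $D^+$, indexed by points $j\in\Z^d$ of a grid with spacing $4v^{1/d}$. Let $X_j,Y_j$ be the corresponding variables. For the $k$th subcube, put $\Theta_k=1-(B\E Y)^{-1}\sum_jY_j$. Since $Y_je^{itS}=X_je^{it\Nb(C\setminus D_j^+)}$, \eqref{eq:c3} gives
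\begin{equation}\label{eq:orth}
|\E\{(1-\Theta_k)e^{itS}H\}|\lesssim t^{1+2\beta}\|H\|_\infty
\end{equation}
whenever $H$ depends only on the other subcubes.

\emph{Step 2: size of $\Theta_k$.} Put $\omega=B^{-1/2}v^{-\beta/2}\asymp c^{-1/2}t^{\beta-1}$, and $\nu=v^{\eps'}$ with $0<\eps'\le\beta/4$. Split $Y_j$ into three parts, according to whether $|X_j|\le\nu$, $\nu<|X_j|\le\omega^{-1/2}$ or $|X_j|>\omega^{-1/2}$. Let $A_1,A_2,A_3$ be the centred averages over $j$ of these parts. By \eqref{eq:c2} and Lemma~\ref{lem:dev}(b),
\[
\E|A_1|^2\lesssim\frac{1+\nu^2v^{-\eta}}B\lesssim\frac1B,\qquad
\E|A_2|^2\lesssim\frac{v^{-\beta/2}+\omega^{-1}v^{-\eta}}B\lesssim\omega .
\]
For $j\ne l$, \eqref{eq:c3} and Chebyshev's inequality give
\[
\E[X_j^2\1(|X_l|>\omega^{-1/2})]\lesssim\omega+v^{-\beta}|j-l|^{-d(1+\beta)}.
\]
Using $2|X_jX_l|\le X_j^2+X_l^2$, and Lemma~\ref{lem:dev}(b) on the diagonal, we get $\E|A_3|^2\lesssim\omega$.

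Let $\Theta_k'=\Theta_k\1(|\Theta_k|\le4\nu/|\E Y|)$. If $\Theta_k'\ne\Theta_k$, then $|A_2+A_3|\ge2\nu\ge|A_1|$, so that $|\Theta_k|\lesssim|A_2+A_3|^2$. Therefore
\begin{equation}\label{eq:theta}
\E|\Theta_k|^2\lesssim B^{-1}+\omega,\qquad\E|\Theta_k-\Theta_k'|\lesssim\omega .
\end{equation}

\emph{Step 3: iteration.} Put $H_0=1$ and $H_k=\Theta_1'\cdots\Theta_k'$. By \eqref{eq:orth} and \eqref{eq:theta},
\[
|\E e^{itS}(H_{k-1}-H_k)|\lesssim\nu^K(t^{1+2\beta}+\omega).
\]
The Cauchy--Schwarz inequality on two factors gives $\E|H_K|\lesssim\nu^K(B^{-1}+\omega)$. On the other hand, \eqref{eq:c2} gives $\E|H_K|\lesssim B^{-K/4}+\nu^Kc^{-\eta}\lesssim\nu^Kc^{-\eta}$. Since $\min(B^{-1},c^{-\eta})\le B^{-1/2}c^{-\eta/2}\le\omega$, we conclude that $|\phi(t)|\lesssim\nu^K(t^{1+2\beta}+\omega)$. To absorb $\nu^K$, start from a slightly larger $\beta$ and take $\eps'$ small.
\end{proof}

For high frequencies, fix $a\in(0,1/4)$ and an integer $r\geq1$ such that $s=(2+\eta)/(8r)$ satisfies
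\begin{equation}\label{eq:par}
s\{2+3d(1+\eta)\}\le\eta/2,\qquad(2d+2)s+2a<1/2 .
\end{equation}
For $1\le h\le c^a$, put
\[
R=(\sqrt c/h)^{2s}\in[c^{s/2},c^s],\qquad T=h^2R^2,\qquad w=T/L^{d-1}.
\]
Since $L^{d-1}\ge\sqrt c$, \eqref{eq:par} implies, uniformly in $h$,
\begin{equation}\label{eq:par2}
R^2w^{1/d}\to0,\qquad T(LR^{-3})^{-d(1+\eta)}\le h^2c^{-1-\eta/2}\le R^{-4r}.
\end{equation}
Let $\mathcal U$ be the uniform distribution on $[0,w]^2\times\{0\}^{d-2}$, and put
\[
\Psi(t)=\int e^{itN(C+v)}\,\mathcal U(\mathrm dv).
\]
This is the Fourier transform of an occupation measure. Bounding its moments is a classical device in the study of local times \citep{B69}.

\begin{lemma}\label{lem:slide}
For $1/h\le|t|\le\min(4/h,\pi)$, we have $\E|\Psi(t)|^{2r}\lesssim(\log c)^\kappa R^{-4r}$.
\end{lemma}

\begin{proof}
The moment is the average of $\E e^{itN(f)}$ over independent $v_1,\dots,v_{2r}$ with law $\mathcal U$, where
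\[
f=\sum_{j\le r}\1_{C+v_j}-\sum_{j>r}\1_{C+v_j}.
\]
We have $|f|\le r$, and $f$ vanishes outside a set of volume $4T$. On the strip $|u_2|\le L/4$,
\[
f(u)=G(u_1)\,\1(|u_l|\le L/2\text{ for }l\ge3).
\]
Here $G$ is integer valued, has integral zero, and is supported in the two intervals $\pm L/2+[0,w]$. Put $\mu_1=L^{d-1}\int(1-\cos tG(x))\dd x$, and define $\mu_2$ by exchanging the first two coordinates.

\emph{Step 1: $\mu_1$ or $\mu_2$ is usually large.} The ordered first coordinates of the $v_j$ define $2r-1$ consecutive gaps in $-L/2+[0,w]$. The function $G$ equals $\pm1$ on the first gap and changes by $\pm1$ from each gap to the next. For any integer $m$, one of $|1-e^{itm}|$ and $|1-e^{it(m+1)}|$ is at least $|1-e^{it}|/2$. So $1-\cos tG\gtrsim h^{-2}$ on at least $r$ gaps. If $\mu_1\le\log^3c$, these gaps all have length $\lesssim wR^{-2}\log^3c$. This has probability $\lesssim(R^{-2}\log^3c)^r$. As $\mu_1$ and $\mu_2$ are independent, both are at most $\log^3c$ with probability $\lesssim R^{-4r}\log^{6r}c$. It remains to bound $|\E e^{itN(f)}|$ for fixed $v_j$ such that, say, $\mu_1>\log^3c$.

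Cut the strip, orthogonally to the second axis, into $B=\lceil\log^2c\rceil$ blocks of equal width, alternating with $B+1$ corridors of width $LR^{-3}$. The blocks have width of order $L/B$.

\emph{Step 2: for each block $D$, $|\E e^{itN(f\1_D)}|\le1/2$.} The support of $f\1_D$ lies in two slabs of thickness $w$. Cut them into tiles of thickness $w$ whose other sides are of order $w^{-1/d}$. This is possible because $1\le w^{-1/d}\le L^{1-1/d}$. The tiles have volume $\tau\asymp w^{1/d}\to0$, and there are $\lesssim T/\tau$ of them. For a tile $\Delta_j$, put $\zeta_j=e^{itN(f\1_{\Delta_j})}-1$, so that $|\zeta_j|\le r|t|N(\Delta_j)$. We have
\[
\Big|\E\prod_j(1+\zeta_j)-\prod_j(1+\E\zeta_j)\Big|\le\sum_j\Big|\Cov\Big(\zeta_j,\prod_{l<j}(1+\zeta_l)\Big)\Big| .
\]
For fixed $j$, order the tiles $l<j$ by their distance to $\Delta_j$. The last product is then $1+\sum_l\zeta_l\Pi_l$, where $|\Pi_l|=1$ and $\Pi_l$ involves only tiles at least as far from $\Delta_j$ as $\Delta_l$. A tile touching $\Delta_j$ contributes $\mathcal O(t^2\tau^2)$, because $\rho_2$ is bounded. By \eqref{eq:c1}, the other tiles contribute in total
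\[
\lesssim t^2\sum_{i\in\Z^{d-1}\setminus\{0\}}(w^{-1/d}|i|)^{-d}\lesssim t^2w\lesssim t^2\tau^2 .
\]
Next, $|\prod(1+z_i)-1-\sum z_i|\le\sum_{i<i'}|z_iz_{i'}|$ whenever all $|1+z_i|=1$. Applied to the points of $\bX$ in a tile, this gives $\E\zeta_j=\lambda\int_{\Delta_j}(e^{itf}-1)+\mathcal O(t^2\tau^2)$. The errors, summed over the tiles, are $\lesssim Tt^2\tau\lesssim R^2w^{1/d}\to0$. Using $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we obtain
\[
|\E e^{itN(f\1_D)}|\le\exp\{-\kappa\mu_1/B+o(1)\}+o(1)\le1/2 .
\]

\emph{Step 3: the corridors.} For the $i$th corridor $E_i$, put $\chi_i=e^{itN(f\1_{E_i})}-1$. The variable $N(f\1_{E_i})$ is centred, with variance $\lesssim TR^{-3}$. Hence $\E|\chi_i|\lesssim R^{-1/2}$. Let $K=8r$. Telescoping the product $K$ times gives
\[
\Big|\prod_i(1+\chi_i)-\sum_{|I|<K}\prod_{i\in I}\chi_i\Big|\le\sum_{|I|=K}\prod_{i\in I}|\chi_i| .
\]
All our variables depend only on the points in the support of $f$. By \eqref{eq:c2} and \eqref{eq:par2}, factorising an expectation across a distance $LR^{-3}$ therefore costs $\mathcal O(R^{-4r})$. So each term on the right has expectation $\lesssim R^{-K/2}+R^{-4r}\lesssim R^{-4r}$.

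Now let $|I|<K$, and let $f_0$ be the restriction of $f$ to the complement of the corridors. At least $B-2K$ blocks touch no corridor of $I$. We factor them out one at a time and use Step~2, which gives
\[
\Big|\E\Big[e^{itN(f_0)}\prod_{i\in I}\chi_i\Big]\Big|\lesssim2^{-B}+BR^{-4r}.
\]
There are $\mathcal O(B^K)$ sets $I$, and $2^{-B}\le R^{-4r}$. Hence $|\E e^{itN(f)}|\lesssim B^{K+1}R^{-4r}$.
\end{proof}

Put $M_n=\sqrt c\,\max_m\P(N(C)=m)$.

\begin{lemma}\label{lem:high}
Assume \eqref{eq:par} and $1\le h\le c^a$. Let $\psi$ be smooth and $2\pi$-periodic, with $|\psi^{(j)}|\lesssim h^j$ for each $j\ge0$. Suppose that on $[-\pi,\pi]$ it vanishes outside $1/h\le|t|\le4/h$. Then
\[
\sup_{m\in\Z}\Big|\int_{-\pi}^\pi\psi(t)\E e^{it(N(C)-m)}\dd t\Big|\lesssim(1+M_n)\,c^{-1/2-\delta}
\]
for every $\delta<\min\{\eta(1-2a)/(8r),\ 1/2-2a-3s\}$.
\end{lemma}

\begin{proof}
Let $\widehat\psi(j)=\int_{-\pi}^\pi\psi(t)e^{itj}\dd t$. Integration by parts gives $|\widehat\psi(j)|\lesssim h^{-1}(1+|j|/h)^{-q}$ for all $q$. By stationarity, the integral in the statement equals $\E Y$, where
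\[
Y=\int\widehat\psi(N(C+v)-m)\,\mathcal U(\mathrm dv)=\int_{-\pi}^\pi\psi(t)e^{-itm}\Psi(t)\dd t .
\]
Let $\nu=c^\eps$ with $\eps$ small, $x=\nu\sqrt T$, and $A=\{|N(C)-m|\le5x\}$. Then $\P(A)\lesssim M_n\nu Rh/\sqrt c$. By Lemma~\ref{lem:slide} and Minkowski's inequality, $\|Y\|_{2r}\lesssim h^{-1}R^{-2}(\log c)^\kappa$. H\"older's inequality gives
\[
\E(|Y|\1_A)\lesssim(1+M_n)\,\nu(\log c)^\kappa\,c^{-1/2}(\sqrt c/h)^{-\eta/(4r)} .
\]

Outside $A$, for each $v$, either $|N(C+v)-m|>x$ or $|N(C+v)-N(C)|>4x$. In the first case $|\widehat\psi(N(C+v)-m)|\lesssim R^{-q}$. For the second case, note that $N(C+v)-N(C)$ is a signed sum of the centred counts of four slabs, each with thickness at most $w$ and other sides $L$. Cut each slab along its long sides into $p^{d-1}$ congruent boxes, with $p$ the least integer such that $u=T/p^{d-1}\le\sqrt T/\nu$. Since $d\le2(d-1)$, we have $(L/p)^{-d}\lesssim\nu^2T/c\le1$. By Lemma~\ref{lem:dev}(a), the second case has probability $\lesssim T\nu^{-q}+\nu T^{3/2}/c$. For $q$ large, it follows that
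\[
\E(|Y|\1_{A^c})\lesssim\nu h^2R^3/c\le\nu c^{2a+3s-1}.
\]
Taking $\eps$ small enough ends the proof.
\end{proof}

The last lemma removes the growth condition \eqref{eq:old}. Its index sets are arbitrary, and $\gamma_n$ may tend to zero at any speed.

\begin{lemma}\label{lem:clt}
For each $n$, let $(I_j)_{j\in\mathcal K_n}$ be centred variables bounded by $1$, with a common variance tending to $1/4$. Suppose that, for disjoint $J,J'\subset\mathcal K_n$, the mixing coefficient between $(I_j)_{j\in J}$ and $(I_j)_{j\in J'}$ is at most $\gamma_n(|J|+|J'|)\operatorname{dist}(J,J')^{-d(1+\eta)}$, where $\gamma_n\to0$. Then $k_n^{-1/2}\sum_jI_j\to\mathcal N(0,1/4)$ in distribution.
\end{lemma}

\begin{proof}
Write $S_J=\sum_{j\in J}I_j$. Summing covariances gives $\E S_J^2\lesssim|J|$ and $\E S_{\mathcal K_n}^2/k_n\to1/4$.

\emph{Step 1: blocking.} Fix a small $\eps>0$. Let $k$ be a large real number and $|J|\le k$. Consider a periodic array of lattice cubes of side $p=\lfloor k^{(1-2\eps)/d}\rfloor$, separated by corridors of width $m=\lceil k^{-\eps}p\rceil$. By averaging, some translate of the array has $\mathcal O(k^{1-\eps})$ points of $J$ in its corridors. Merge the traces of $J$ on the cubes greedily into sets $J_1,\dots,J_B$ of size at most $k'=k^{1-\eps}$. All but the last have size at least $k'-k^{1-2\eps}$, so $Bk'\le k(1+\mathcal O(k^{-\eps}))$.

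Let $\Sigma=\sum_iS_{J_i}$, and let $\Sigma^*$ be the sum of independent copies of the $S_{J_i}$. For $\eps$ small enough, and all real $t$,
\begin{equation}\label{eq:block}
\begin{gathered}
\E(S_J-\Sigma)^2\lesssim k^{1-\eps},\qquad|\E\Sigma^2-\E\Sigma^{*2}|\lesssim km^{-d\eta}\lesssim k^{1-\eps},\\
|\E e^{it\Sigma}-\E e^{it\Sigma^*}|\lesssim Bkm^{-d(1+\eta)}\lesssim k^{-2\eps}.
\end{gathered}
\end{equation}

\emph{Step 2: uniform integrability.} Put
\[
H_y(x)=\frac{x^4}{y+x^2}=x^2-y+\frac y{1+x^2/y},\qquad u_n(k)=\frac1k\max_{|J|\le k}\E H_{k^{1+\eps}}(S_J).
\]
The function $H_y$ decreases in $y$, and $H_y(x)\le x^2$, $|H_y'(x)|\le2|x|$, $|H_y^{(4)}|\lesssim1/y$. In particular $u_n(k)\lesssim1$. Take $y=k^{1+\eps}$. Since $1/(1+x^2/y)$ is a characteristic function, \eqref{eq:block} gives
\[
|\E H_y(S_J)-\E H_y(\Sigma^*)|\lesssim k^{1-\eps/2}+k^{1-\eps}+yk^{-2\eps}\lesssim k^{1-\eps/2}.
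\]
For independent centred $Y$ and $Y'$, two applications of Taylor's formula give
\[
\E H_y(Y+Y')\le\E H_y(Y)+\E H_y(Y')+\tfrac14\|H_y^{(4)}\|_\infty\E Y^2\E Y'^2 .
\]
Hence $\E H_y(\Sigma^*)\le Bk'u_n(k')+\mathcal O(k^2/y)$, and so $u_n(k)\le u_n(k^{1-\eps})+\mathcal O(k^{-\eps/2})$.

Fix a large $k_0$, and iterate until the argument reaches a value $k_*\in[k_0^{1-\eps},k_0]$. The errors sum to $\mathcal O(k_0^{-\eps/2})$. For $|J|\le k_*$ we have $\E S_J^4\le3k_*^2+\mathcal O(\gamma_nk_*^4)$, so $u_n(k_*)\le3k_*^{-\eps}+\mathcal O(\gamma_nk_0^2)$. Letting $n\to\infty$ and then $k_0\to\infty$ shows that $u_n(k_n^{1-\eps})\to0$.

\emph{Step 3: conclusion.} Apply Step~1 with $J=\mathcal K_n$ and $k=k_n$. Since $k\ge k'^{1+\eps}$, we have $k^{-1}\sum_i\E H_k(S_{J_i})\lesssim u_n(k')\to0$. This implies Lindeberg's condition for $\Sigma^*/\sqrt k$, and \eqref{eq:block} transfers the limit to $S_J/\sqrt k$.
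\end{proof}

\subsection{Proof of Proposition~\ref{prop:llt}}

\begin{proof}
Choose $a$ with $1/(4+4\beta)<a<1/4$, and then $r$ large enough for \eqref{eq:par}. Lemma~\ref{lem:high} holds with some $\delta>0$. Let $h_0$ be the largest power of $2$ not exceeding $c^a$, and let $t_0=c^{-1/2+\eps}$ with $\eps$ small.

Let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $[-\pi,\pi]$, put $\psi_1=1-\chi$ and $\psi_h(t)=\chi(ht/2)-\chi(ht)$ for $h=2,4,\dots,h_0$, and extend these functions periodically. They satisfy the hypotheses of Lemma~\ref{lem:high}, and $\chi(h_0t)+\sum_h\psi_h(t)=1$ on $[-\pi,\pi]$. Fourier inversion gives, uniformly in $m$,
\[
2\pi\P(N(C)=m)=\int\chi(h_0t)e^{-it(m-\lambda c)}\phi(t)\dd t+o\big((1+M_n)c^{-1/2}\big).
\]
By Lemma~\ref{lem:mid}, the range $t_0\le|t|\le2/h_0$ contributes $\lesssim c^{-1/2}h_0^{-\beta}+h_0^{-2-2\beta}=o(c^{-1/2})$. On $|t|\le t_0$, Lemma~\ref{lem:low} allows us to replace $\phi(t)$ by $e^{-Vt^2/2}$ with an error $o(c^{-1/2})$. Since $V\sim\sigma^2c$, the supremum in the proposition is $o(1+M_n)$. As $M_n$ is finite, this forces $M_n=\mathcal O(1)$, and the result follows.
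\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
Let $m$ be the integer such that $x=m-1/2-\lambda c\in[0,1)$. Since $\Me_Z=\lambda c+o(\sqrt c)$, Proposition~\ref{prop:llt} gives
\begin{equation}\label{eq:slope}
m-\Me_Z=(1+o(1))\sqrt{2\pi\sigma^2c}\;(F_Z(m)-1/2).
\end{equation}
For $j\in\Z$, we have $\int_0^\pi\sin((j+1/2)t)/\sin(t/2)\dd t=\pi\operatorname{sign}(j+1/2)$. As $F_Z(m)=\P(N(C)\le m-1)$, it follows that
\[
F_Z(m)-\frac12=-\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}\{e^{-itx}\phi(t)\}}{\sin(t/2)}\dd t=\mathcal I+\mathcal R .
\]
Here $\mathcal I$ and $\mathcal R$ are the contributions of $[0,t_0]$ and $[t_0,\pi]$, with $t_0=c^{-1/2+\eps}$ and $\eps$ small.

\emph{Step 1: the term $\mathcal I$.} For $\beta<\min(\eta,1)$, Lemma~\ref{lem:low} gives $|\mathcal I|\lesssim c^{-1/2}+ct_0^{2+\beta}$. Given $\theta<\min(\eta,1)$, this is $\mathcal O(c^{-\theta/2})$ for suitable $\beta$ and $\eps$. If $\eta>1$, the second bound of that lemma and the substitution $t=u/\sqrt c$ give
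\begin{equation}\label{eq:I}
\sqrt c\,\mathcal I=\frac1\pi\int_0^\infty e^{-\sigma^2u^2/2}\Big(x+\frac{\gamma u^2}6\Big)\dd u+o(1)=\frac{x+\gamma/(6\sigma^2)}{\sqrt{2\pi\sigma^2}}+o(1).
\end{equation}

\emph{Step 2: the term $\mathcal R$ in general.} We use the partition of unity of the previous proof. We have
\[
\int_0^\pi\psi_h(t)\frac{\operatorname{Im}\{e^{-itx}\phi(t)\}}{\sin(t/2)}\dd t=\int_{-\pi}^\pi\frac{\psi_h(t)}{1-e^{-it}}\E e^{it(N(C)-m)}\dd t,
\]
and Lemma~\ref{lem:high} applies to $\psi_h(t)/\{h(1-e^{-it})\}$. Together with Lemma~\ref{lem:mid} and $M_n=\mathcal O(1)$, this shows that, for any $a$ and $r$ satisfying \eqref{eq:par},
\begin{equation}\label{eq:R}
|\mathcal R|\lesssim c^{-1/2}\int_{t_0}^{2/h_0}t^{\beta-2}\dd t+c^{-a(1+2\beta)}+c^{a-1/2-\delta}.
\end{equation}
Take $a=1/(4+4\eta)$, $r$ large and $\beta$ close to $\eta$. Then $\mathcal R=\mathcal O(c^{-\theta/2})$ for any $\theta<\min\{\eta,(1+2\eta)/(2+2\eta)\}$.

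If $\eta\ge3d$, we may assume that $\eta=3d$. Take $a=1/(12d)$ and $r=4d^2$, so that $s=(2+3d)/(32d^2)$. For $d\ge2$,
\[
(2+3d)(2+3d+9d^2)\le48d^3,\qquad(2d+2)s+2a\le\tfrac38+\tfrac1{12},
\]
which gives \eqref{eq:par}. Moreover $\eta(1-2a)/(8r)=(3d-1/2)/(32d^2)>a$ and $1/2-2a-3s>a$. So we may take $\delta>a$. With $\beta>3d-1/2$, \eqref{eq:R} yields $\mathcal R=o(c^{-1/2})$.

\emph{Step 3: Cox and determinantal processes.} For a Cox process, $\Var\int_C\xi\le V$. Conditioning on $\xi$ and using Chebyshev's inequality, we get
\[
|\phi(t)|\le\E e^{-(1-\cos t)\int_C\xi}\le e^{-(1-\cos t)\lambda c/2}+\mathcal O(1/c).
\]
For a determinantal process, the Bernoulli representation gives $|\phi(t)|\le e^{-(1-\cos t)V}$. In both cases $\mathcal R=\mathcal O(c^{-1}\log c)$.

Statement (a) follows from \eqref{eq:slope} and these bounds. Under the hypotheses of (b), $\mathcal R=o(c^{-1/2})$. Then \eqref{eq:slope} and \eqref{eq:I} give $m-\Me_Z=x+\gamma/(6\sigma^2)+o(1)$, that is, $b_n\to b$.

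\emph{Step 4: proof of (c).} Take a Poisson process of cubes, whose centres $u$ and volumes $v\ge1$ have intensity $v^{-3-\eta}\dd u\dd v$. Put an independent unit rate Poisson process in each cube, and let $\bX$ be the union. This is a Cox process, $\xi(u)$ being the number of cubes that cover $u$. The variable $\xi(0)$ is Poisson with finite mean, so (A2) holds. Also $g\ge1$ and $\lambda^2\int(g-1)=\int_1^\infty v^{-1-\eta}\dd v<\infty$, so (A3) holds.

Let $\Lambda_1$ and $\Lambda_2$ be at distance at least $m$. The points produced by cubes of diameter less than $m$ that meet the closure of $\Lambda_1$ are independent of $\bX\cap\Lambda_2$. The expected number of other points in $\Lambda_1$ is at most
\[
|\Lambda_1|\int_{(m/\sqrt d)^d}^\infty v^{-2-\eta}\dd v\lesssim|\Lambda_1|\,m^{-d(1+\eta)}.
\]
Hence $\alpha_{p,\infty}(m)\lesssim p\,m^{-d(1+\eta)}$, and (A4) holds.

Let $\pi_j$ be the expected number of cubes that put exactly $j\ge1$ points in $C$. Then $\phi(t)=\exp\sum_j\pi_j(e^{itj}-1-itj)$. So $|\phi(t)|\ge e^{-Vt^2/2}$, and for $t>0$
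\[
-\operatorname{Im}\{e^{-itx}\phi(t)\}=|\phi(t)|\sin(tx+\vartheta(t)),\qquad\vartheta(t)=\sum_j\pi_j(tj-\sin tj)\ge0 .
\]
A Poisson variable with mean $y\le v$, where $v\ge1$, has moment of order $2+\beta$ at most $\kappa yv^{1+\beta}$. Therefore
\[
\vartheta(t)\lesssim t^{2+\beta}\sum_j\pi_jj^{2+\beta}\lesssim ct^{2+\beta}\int_1^\infty v^{\beta-1-\eta}\dd v\lesssim ct^{2+\beta}.
\]
Thus $tx+\vartheta(t)\to0$ uniformly on $[0,t_0]$, and the integrand of $\mathcal I$ is non-negative.

The expected number of cubes inside $C$ with volume in $[4\sqrt c,8\sqrt c]$ is of order $c^{-\eta/2}$. Each produces at least $2\sqrt c$ points with probability tending to one. Hence $\vartheta(t)\gtrsim c^{-\eta/2}$ on $[c^{-1/2},2c^{-1/2}]$, and $\mathcal I\gtrsim c^{-\eta/2}$. By Step~3 and \eqref{eq:slope}, $m-\Me_Z\gtrsim c^{(1-\eta)/2}$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}}

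\begin{proof}
As in \citet{C17}, we shrink the cells. Let $C_j^-$ be the cube concentric with $C_{n,j}$ with side $(1-1/\log c)L$. Let $I_j$ be the centred indicator of $\{\Nb(C_j^-)\le0\}$. By \eqref{eq:var}, $(Z_{n,j}-z_n-\Nb(C_j^-))/\sqrt c\to0$ in $L^2$. Since $S/\sqrt c$ has a non-degenerate normal limit, $\Var I_j\to1/4$, and the variables
\[
D_j=\1(Z_{n,j}\le z_n)-F_Z(z_n)-I_j
\]
have a common variance tending to zero.

For non-adjacent cells, integrating out the $U_j$ and using \eqref{eq:c2} gives $|\Cov(D_j,D_l)|\lesssim c^{-\eta}|j-l|^{-d(1+\eta)}$. For adjacent cells we use the Cauchy--Schwarz inequality. It follows that $\Var\sum_jD_j=o(k_n)$, so
\[
G_n(z_n)=k_n^{-1/2}\sum_jI_j+o_\P(1).
\]
The sum does not depend on $z_n$, which proves the second assertion. Distinct cubes $C_j^-$ and $C_l^-$ are at distance at least $|j-l|_\infty L/\log c$. By (A4), Lemma~\ref{lem:clt} applies with $\gamma_n=\kappa c^{-\eta}(\log c)^{d(1+\eta)}$, which proves the first.
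\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bahadur} and~\ref{thm:range}}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
We follow the argument of \citet{G71}. By Proposition~\ref{prop:llt}, $\sqrt cf_Z\to(2\pi\sigma^2)^{-1/2}$ uniformly on any interval of length $o(\sqrt c)$ containing $\Me_Z$. Fix $y\in\R$ and put
\[
z_n=\Me_Z+\frac y{\sqrt{k_n}f_Z(\Me_Z)},\qquad A_n=\sqrt{k_n}f_Z(\Me_Z)\big(\Mee(\bZ)-\Me_Z\big).
\]
Then $z_n=\lambda c+o(\sqrt c)$ and $\sqrt{k_n}(F_Z(z_n)-1/2)\to y$. By Theorem~\ref{thm:F},
\[
\{A_n\le y\}=\{\Fe(z_n;\bZ)\ge1/2\}=\{-G_n(\Me_Z)\le y+o_\P(1)\}.
\]
The sequence $G_n(\Me_Z)$ is tight. Using this identity at the points of a fine finite grid in a large interval, we get $A_n+G_n(\Me_Z)\to0$ in probability. This is (a). Statement (b) follows from (a), Theorem~\ref{thm:F} and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
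By Theorem~\ref{thm:bahadur}, the first term in \eqref{eq:split} tends to $\mathcal N(0,\pi\sigma^2/2)$. For (a), apply Proposition~\ref{prop:bias}(a) with an exponent in $(\theta,\theta^*)$; the second term in \eqref{eq:split} then tends to zero. For (b), that term equals $(b+o(1))\sqrt{k_n/c_n}$, and $c_n(\lJ-\lambda)=b_n+\mathcal O_\P(\sqrt{c_n/k_n})$. For (c), its absolute value is $\gtrsim\sqrt{k_n/c_n^\eta}$ for the process of Proposition~\ref{prop:bias}(c).
\end{proof}

\section{Additional comments}\label{sec:comm}

\subsection{The role of the dimension}

Proposition~\ref{prop:llt} is false for $d=1$. Replace each point $u$ of a unit rate Poisson process on $\R$ by two independent uniform points in $[u,u+1]$. Assumptions (A2)--(A4) hold. For $c_n\ge1$, the number of pairs with exactly one point in $C_{n,0}$ is Poisson with mean $2/3$. Hence $\E(-1)^{N(C_{n,0})}=e^{-4/3}$, whereas the proposition would force this expectation to tend to zero.

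\subsection{When the behaviour of $f_Z$ is known}

The proofs of Theorem~\ref{thm:F} and of the Bahadur representation use (A2) and $d\ge2$ only through three facts. The variable $\Nb(C_{n,0})/\sqrt{c_n}$ tends to $\mathcal N(0,\sigma^2)$. The sequence $\sqrt{c_n}f_Z(\Me_Z)$ is bounded away from zero. Finally, $f_Z(z_n)/f_Z(\Me_Z)\to1$ whenever $z_n=\Me_Z+\mathcal O(\sqrt{c_n/k_n})$. If these facts are known for a given model, then (A3) and (A4) give the Bahadur representation in every dimension and for all $k_n,c_n\to\infty$.

\end{document}
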